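# The Set of Points of Strong Tangential Transversality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask at which of their common points finitely many transversal closed sets can be strongly tangentially transversal. In a reflexive or separable Banach space these points form a Souslin set. Conversely, let the space have a quotient isomorphic to $c_0$ or to $\ell_p$, $1\le p<\infty$. Then on any closed subspace of infinite codimension an arbitrary Souslin set can be prescribed, while the Clarke tangent cones along the subspace are fixed transversal hyperplanes. In these spaces, which include all infinite dimensional Hilbert spaces, strong tangential transversality is therefore not a Borel property of the point and, unlike transversality, has no $\varepsilon$–$\delta$ characterization. We also obtain a dual characterization involving a modulus in reflexive spaces, and prove that the two properties coincide for subsmooth sets in Asplund spaces.

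*Keywords:* Transversality, strong tangential transversality, uniform tangent set, Fréchet normal, Souslin set, subsmooth set.

*2020 Mathematics Subject Classification:* 49J52, 49J53, 46N10, 54H05.

## 1. Introduction

Strong tangential transversality is a qualification condition for calculus with Clarke normal cones in Banach spaces. It is built on the uniform tangent sets of Krastanov and Ribarska [9], which have recently been used also for decomposable sets in Lebesgue spaces [6]. Bivas, Krastanov and Ribarska [3] introduced the condition for two sets. Ribarska and Tasheva [14] extended it to a finite number of sets and derived from it a normal intersection property, a sum rule and a multiplier rule.

The condition implies transversality of the sets and of their Clarke tangent cones. It is equivalent to transversality for convex sets, but not in general (cf. [3], [13], [14]). The two notions also differ in form. Transversality has metric, dual and infinitesimal characterizations (cf. [7], [10], [1], [14]), each of which asks for a few constants such that certain inequalities hold near the reference point. Strong tangential transversality asks for auxiliary *sets*.

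Can these sets be eliminated, so that strong tangential transversality has a characterization like those in Theorems 3.6 and 3.7 of [14]? We approach this by fixing the sets and moving the reference point. The points of transversality form a relatively open subset of the intersection. *Which sets can be formed by the points of strong tangential transversality?* We have not found either question in the literature.

The main result of the paper is Theorem 4.1. It applies to every Banach space with a quotient isomorphic to $c_0$ or to $\ell_p$, $1\le p<\infty$. Examples are the infinite dimensional Hilbert spaces, $C[0,1]$ and $L^p[0,1]$, $1\le p\le\infty$. Given a closed subspace $W$ of infinite codimension, we construct everywhere transversal Lipschitz hypersurfaces containing $W$ whose points of strong tangential transversality in $W$ form a prescribed Souslin set. Such sets can be prescribed for all subfamilies at once, subject only to monotonicity. In reflexive or separable spaces only Souslin sets can occur, so the description is exact there. In Hilbert spaces the hypersurfaces are Fréchet differentiable. Since Souslin sets need not be Borel, the first question has a negative answer in all spaces covered by the theorem.

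The closest result of this kind known to us is due to Kurka [11]: the sets of Fréchet subdifferentiability of Lipschitz functions on a Banach space are all Borel if and only if the space is reflexive. For strong tangential transversality, non-Borel sets appear already in $\ell_2$.

The paper is organized as follows. The second section collects definitions and known facts. In the third section we prove a dual characterization in reflexive spaces, and the Souslin property in reflexive or separable spaces. The fourth section contains the construction. In the last section we deduce the nonexistence of $\varepsilon$–$\delta$ characterizations. We also show that the obstruction disappears in finite dimensions and for subsmooth sets in Asplund spaces.

## 2. Preliminaries

All Banach spaces are real. The open and closed unit balls are denoted by $\mathbf B$ and $\bar{\mathbf B}$. We put $\mathbb N=\{1,2,\dots\}$ and $d(x,\emptyset)=+\infty$. Unless stated otherwise, $\Omega_1,\dots,\Omega_n$, $n\ge2$, are closed subsets of a Banach space $X$ and $x_0\in\bigcap_i\Omega_i$.

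**Definition 2.1.** (cf. [5]) The (not necessarily closed) sets $\Omega_1,\dots,\Omega_n$ are *transversal* at $x_0$ if there are $\alpha,\delta>0$ such that
$$\bigcap_{i=1}^n(\Omega_i-z_i-x_i)\cap\rho\bar{\mathbf B}\ne\emptyset$$
whenever $0<\rho<\delta$, $z_i\in\Omega_i\cap(x_0+\delta\bar{\mathbf B})$ and $x_i\in\alpha\rho\bar{\mathbf B}$. □

**Proposition 2.2.** ([7], [5]; see Proposition 2.3 and Theorem 2.10 in [14])

(a) *Transversality at $x_0$ is equivalent to the existence of $K,\delta_0>0$ such that*
$$d\Big(x,\bigcap_i(\Omega_i-x_i)\Big)\le K\max_i d(x,\Omega_i-x_i)\quad\text{for all } x\in x_0+\delta_0\bar{\mathbf B},\ x_i\in\delta_0\bar{\mathbf B}.$$

(b) *For convex sets it is equivalent to the existence of $\alpha,\delta>0$ such that $\bigcap_i(\Omega_i-x_i)$ meets $x_0+\delta\bar{\mathbf B}$ for all $x_i\in\alpha\delta\bar{\mathbf B}$.*

**Definition 2.3.** ([9], [4], [14]) A bounded set $D$ is a *uniform tangent set* to a closed set $S$ at $x_0\in S$ if for every $\varepsilon>0$ there are $\delta,\lambda>0$ such that
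$$S\cap(x+t(v+\varepsilon\bar{\mathbf B}))\ne\emptyset\quad\text{for all } v\in D,\ x\in S\cap(x_0+\delta\bar{\mathbf B}),\ t\in[0,\lambda].$$
The sets $\Omega_1,\dots,\Omega_n$ are *strongly tangentially transversal* at $x_0$ if they have uniform tangent sets at $x_0$ which are transversal at the origin. □

We denote the set of all such points $x_0$ by $\mathrm{ST}(\Omega_1,\dots,\Omega_n)$. None of these notions changes under an equivalent renorming. A vector $v$ belongs to the Clarke tangent cone $\hat T_S(x_0)$ exactly when $\{v\}$ is a uniform tangent set. Subsets, positive multiples, finite unions and closed convex hulls of uniform tangent sets are uniform tangent sets (Theorem 2.7 in [14]).

The following reformulation is implicit in [14].

**Lemma 2.4.** *We have $x_0\in\mathrm{ST}(\Omega_1,\dots,\Omega_n)$ if and only if there are uniform tangent sets $D_i$ to $\Omega_i$ at $x_0$ such that*
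$$\text{for all } w_1,\dots,w_n\in\bar{\mathbf B}\text{ there is } u\in X\text{ with } u+w_i\in D_i,\quad i=1,\dots,n. \tag{1}$$

**Proof.** For necessity, apply Definition 2.1 to the uniform tangent sets with $z_i=0$ and a fixed $\rho$, and multiply these sets by $1/(\alpha\rho)$. For sufficiency, the vectors $u$ in (1) are bounded because $D_1$ is bounded. Hence Proposition 2.2(b) applies to the sets $\overline{\mathrm{co}}(D_i\cup\{0\})$. □

The Fréchet normal cone $N^F_S(x)$ at $x\in S$ consists of the $x^*\in X^*$ with $\langle x^*,y-x\rangle\le o(\|y-x\|)$ as $y\to x$ in $S$. We write $\partial_F$ for the Fréchet subdifferential and use the fuzzy sum rule. Recall that reflexive spaces are Asplund.

**Theorem 2.5.** ([12], Theorem 2.33) *Let $X$ be Asplund, $f_1$ be proper and lower semicontinuous, and $f_2$ be Lipschitz. If $f_1+f_2$ attains its minimum at $\bar z$, then for every $\eta>0$ there are $z_1,z_2\in\bar z+\eta\bar{\mathbf B}$ with $0\in\partial_Ff_1(z_1)+\partial_Ff_2(z_2)+\eta\bar{\mathbf B}$.*

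A subset of a metric space is *Souslin* if it has the form
$$\bigcup_{\gamma\in\mathbb N^{\mathbb N}}\ \bigcap_{m\in\mathbb N}F_{\gamma|m}, \tag{2}$$
where $\gamma|m=(\gamma_1,\dots,\gamma_m)$ and the sets $F_s$ are closed. The class of Souslin sets contains the Borel sets and is stable under countable unions and intersections. In Polish spaces the Souslin sets are exactly the analytic sets, and they include the projections of Borel sets. The real line contains a Souslin set which is not Borel (see [8], Sections 14 and 25).

## 3. A dual characterization and the Souslin property

We begin with a quantitative form of the relation between Clarke tangents and nearby normals, which goes back to Treiman [15].

**Lemma 3.1.** *Let $S$ be a closed subset of an Asplund space $X$, and let $x\in S$, $v\in X$ and $\varepsilon,t>0$. If $d(x+tv,S)>2\varepsilon t$, then there are $z\in S$ and $x^*\in N^F_S(z)$ such that*
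$$\|z-x\|<t(\|v\|+2\varepsilon)\quad\text{and}\quad\langle x^*,v\rangle>\varepsilon\|x^*\|.$$

**Proof.** Give $X\times\mathbb R$ the sum norm, and fix $\eta>0$ with $2\varepsilon-2\eta(1+\|v\|)>\varepsilon(1+2\eta)$. The convex Lipschitz function
$$\Phi(z,\tau):=\|z-x-\tau v\|-2\varepsilon\tau$$
is bounded below on $C:=S\times[0,t]$ and vanishes at $(x,0)$. Ekeland's principle gives a point $(\bar z,\bar\tau)\in C$ with $\Phi(\bar z,\bar\tau)\le0$ which minimizes $\Phi+\eta\|\cdot-(\bar z,\bar\tau)\|$ on $C$. Since $\Phi(\cdot,t)>0$ on $S$, we have
$$\bar\tau<t\quad\text{and}\quad\|\bar z-x\|<t(\|v\|+2\varepsilon).$$

Apply Theorem 2.5, with a sufficiently small parameter, to the indicator of $C$ and the perturbed function. We obtain $(z,\tau)\in C$ satisfying the same two strict inequalities, $(x^*,\nu)\in N_C^F(z,\tau)$ and $y^*\in\bar{\mathbf B}$ such that
$$\|x^*+y^*\|\le2\eta,\qquad|\nu-\langle y^*,v\rangle-2\varepsilon|\le2\eta.$$
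Here $x^*\in N_S^F(z)$, and $\nu\le0$ because $\tau<t$. Therefore
$$\langle x^*,v\rangle\ge2\varepsilon-2\eta(1+\|v\|)>\varepsilon(1+2\eta)\ge\varepsilon\|x^*\|.\qquad\square$$

For a fixed $x_0\in S$ put
$$A_S(\varepsilon,\delta):=\{v:\ \langle x^*,v\rangle\le\varepsilon\|x^*\|\text{ for all } x\in S\cap(x_0+\delta\bar{\mathbf B}),\ x^*\in N_S^F(x)\}.$$
Clearly
$$A_S(\varepsilon,\delta)+\varepsilon'\bar{\mathbf B}\subset A_S(\varepsilon+\varepsilon',\delta). \tag{3}$$

**Corollary 3.2.** *In an Asplund space, a bounded set $D$ is a uniform tangent set to a closed set $S$ at $x_0$ if and only if for every $\varepsilon>0$ there is $\delta>0$ with $D\subset A_S(\varepsilon,\delta)$.*

**Proof.** Suppose that $x+tv_t\in S$ and $\|v_t-v\|\le\varepsilon$ for all small $t>0$. Every $x^*\in N^F_S(x)$ satisfies $\limsup_{t\downarrow0}\langle x^*,v_t\rangle\le0$, so $\langle x^*,v\rangle\le\varepsilon\|x^*\|$. This proves necessity.

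If $D\subset R\bar{\mathbf B}\cap A_S(\varepsilon,\delta)$, then Lemma 3.1 gives $d(x+tv,S)\le2\varepsilon t$ whenever $v\in D$, $x\in S$, $\|x-x_0\|\le\delta/2$ and $0<t(R+2\varepsilon)\le\delta/2$. This proves sufficiency. □

A *modulus* is a bounded nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)\to0$ as $t\downarrow0$.

**Theorem 3.3.** (Dual characterization) *Let $X$ be reflexive. Then $x_0\in\mathrm{ST}(\Omega_1,\dots,\Omega_n)$ if and only if there are $M>0$ and a modulus $\omega$ such that*
$$\sum_{i=1}^n\Big\|\sum_{j=1}^qx^*_{ij}\Big\|\le M\Big\|\sum_{i,j}x^*_{ij}\Big\|+\sum_{i,j}\omega(\|x_{ij}-x_0\|)\,\|x^*_{ij}\| \tag{4}$$
*for all $q\in\mathbb N$, $x_{ij}\in\Omega_i$ and $x^*_{ij}\in N^F_{\Omega_i}(x_{ij})$.*

**Proof.** Let $D_i\subset R\bar{\mathbf B}$ be as in Lemma 2.4 and put $M:=R+1$. Let $\omega(t)$ be the supremum of $\langle x^*,v\rangle$ over all $i$, $v\in D_i$, $x\in\Omega_i\cap(x_0+t\bar{\mathbf B})$ and $x^*\in N^F_{\Omega_i}(x)\cap\bar{\mathbf B}$. By Corollary 3.2, $\omega$ is a modulus. For $w_i$ and $u$ as in (1) we have $\|u\|\le M$, so
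$$\sum_{i,j}\langle x^*_{ij},w_i\rangle=-\Big\langle\sum_{i,j}x_{ij}^*,u\Big\rangle+\sum_{i,j}\langle x^*_{ij},u+w_i\rangle$$
does not exceed the right-hand side of (4). Taking the supremum over the $w_i$ gives (4).

Conversely, assume (4). Let $D_i$ consist of all $v\in(M+1)\bar{\mathbf B}$ such that
$$\langle x^*,v\rangle\le\omega(\|x-x_0\|)\|x^*\|\quad\text{for all } x\in\Omega_i,\ x^*\in N^F_{\Omega_i}(x).$$
These are uniform tangent sets by Corollary 3.2. Suppose that for some $w_i\in\bar{\mathbf B}$ no $u\in M\bar{\mathbf B}$ satisfies $u+w_i\in D_i$ for all $i$. By weak compactness, finitely many of the inequalities
$$\langle x^*_{ij},u+w_i\rangle-\omega(\|x_{ij}-x_0\|)\|x^*_{ij}\|\le0$$
already have no common solution in $M\bar{\mathbf B}$. Adding zero normals, we may assume that there are equally many for each $i$.

As $u$ runs over $M\bar{\mathbf B}$, the vectors of left-hand sides form a compact convex set disjoint from the nonpositive orthant. By separation, some nonnegative combination of the left-hand sides is positive on $M\bar{\mathbf B}$. Absorbing its coefficients into the normals and minimizing over $u$, we get
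$$\sum_{i,j}\langle x^*_{ij},w_i\rangle>M\Big\|\sum_{i,j}x^*_{ij}\Big\|+\sum_{i,j}\omega(\|x_{ij}-x_0\|)\|x^*_{ij}\|.$$
This contradicts (4). Hence (1) holds. □

For $q=1$ and points near $x_0$, the last sum in (4) can be absorbed into the left-hand side. What remains is Kruger's dual criterion for transversality [10].

**Theorem 3.4.** *If $X$ is reflexive or separable, then $\mathrm{ST}(\Omega_1,\dots,\Omega_n)$ is a Souslin set.*

**Proof.** First let $X$ be reflexive. For $s\in\mathbb N^m$ and $\gamma\in\mathbb N^{\mathbb N}$ put
$$\omega_s(t):=s_1\Big(\sum_{k=1}^m2^{-k}\min\{1,s_kt\}+2^{-m}\Big),\qquad\omega_\gamma(t):=\gamma_1\sum_{k=1}^\infty2^{-k}\min\{1,\gamma_kt\}.$$
Then $\omega_\gamma$ is a modulus, and $\omega_{\gamma|m}$ decreases to it. Given $M$ and a modulus $\omega$, choose a strictly increasing $\gamma$ with $\gamma_1\ge\max\{M,2\sup\omega\}$ and $\omega(1/\gamma_k)\le2^{-k-1}$. Considering the intervals $[1/\gamma_1,\infty)$ and $[1/\gamma_{k+1},1/\gamma_k)$, we see that $\omega\le\omega_\gamma$.

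Let $F_s$ be the set of $x_0\in\bigcap_i\Omega_i$ at which all inequalities (4) hold with $M=s_1$ and $\omega=\omega_s$. It is closed because $\omega_s$ is continuous. By Theorem 3.3, the set (2) equals $\mathrm{ST}(\Omega_1,\dots,\Omega_n)$.

Now let $X$ be separable, and let $(w^l)_{l\in\mathbb N}$ be dense in $\bar{\mathbf B}^n$. Let $G$ consist of all $(x_0,(u_l))\in(\bigcap_i\Omega_i)\times X^{\mathbb N}$ such that, for each $i$, the set $D_i:=\{u_l+w^l_i:l\in\mathbb N\}$ is a uniform tangent set to $\Omega_i$ at $x_0$. Membership in $G$ means that $(u_l)$ is bounded and that for every $k$ there is $m$ with
$$d(x+t(u_l+w_i^l),\Omega_i)\le t/k\quad\text{for all } i,\ l,\ t\in[0,1/m],\ x\in\Omega_i\cap(x_0+\tfrac1m\mathbf B).$$
For fixed $k,m$ this is a closed condition, so $G$ is Borel. By Lemma 2.4, its projection to $X$ contains $\mathrm{ST}(\Omega_1,\dots,\Omega_n)$.

Conversely, let $(x_0,(u_l))\in G$. By successive approximation, every $w\in\frac12\bar{\mathbf B}^n$ can be written as $\sum_k2^{-k}w^{l_k}$. Then $u:=\sum_k2^{-k}u_{l_k}$ satisfies $u+w_i\in\overline{\mathrm{co}}\,D_i$. Thus (1) holds for the sets $2\,\overline{\mathrm{co}}\,D_i$. So $\mathrm{ST}(\Omega_1,\dots,\Omega_n)$ is the projection of $G$. □

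## 4. Prescribing the points of strong tangential transversality

Let $\mathcal I$ be the family of subsets of $\{1,\dots,n\}$ with at least two elements. By Lemma 2.4, strong tangential transversality passes to subfamilies. The monotonicity assumption below is therefore necessary.

**Theorem 4.1.** *Let $X$ have a quotient isomorphic to $c_0$ or to $\ell_p$, $1\le p<\infty$, and let $W\subset X$ be a closed subspace of infinite codimension. Let $E_I$, $I\in\mathcal I$, be Souslin subsets of $W$ such that $E_I\subset E_{I'}$ whenever $I'\subset I$. Then there are closed sets $\Omega_1,\dots,\Omega_n$ containing $W$ with the following properties.*

(a) *They are transversal at every common point.*

(b) *There are linearly independent $e_1^*,\dots,e^*_n\in X^*$ such that, at every point of $W$, the Clarke and the Bouligand tangent cones to $\Omega_i$ both equal $\ker e_i^*$.*

(c) *They are strongly tangentially transversal at every common point outside $W$.*

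(d) *$W\cap\mathrm{ST}((\Omega_i)_{i\in I})=E_I$ for every $I\in\mathcal I$.*

*Each $\Omega_i$ is the graph of a Lipschitz function on a closed hyperplane. If $X$ is a Hilbert space, these functions are everywhere Fréchet differentiable and their derivatives are norm-to-weak continuous.*

We need two lemmas. The first uses small oscillating bumps to produce hypersurfaces with prescribed uniform tangent sets. The space $Y\times\mathbb R^n$ carries the norm $\|(y,\tau)\|=\max\{\|y\|,|\tau_1|,\dots,|\tau_n|\}$.

**Lemma 4.2.** *Let $W$ be a closed subspace of infinite codimension in a Banach space $Y$, and let $J$ be a countable set partitioned into $J_1,\dots,J_n$. For $j\in J$ let*
$$f_j\in\bar{\mathbf B}_{Y^*},\qquad h_j\in\{2^{-l}:l\in\mathbb N\},\qquad P_j\subset W,$$
*and assume that $(f_j(a))_{j\in J}\in c_0(J)$ for every $a\in Y$. Put $\rho_j(y):=h_j+d(y,P_j)$. Then there are $3$-Lipschitz functions $r_i:Y\to\mathbb R$ with $|r_i(y)|\le d(y,W)^2$ such that the following hold for $\Omega_i:=\{(y,\tau)\in Y\times\mathbb R^n:\tau_i=r_i(y)\}$.*

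(i) *Near each $y\notin W$, all but at most one of the $r_i$ vanish identically.*

(ii) *Let $y_0\in W$. A bounded set $D$ is a uniform tangent set to $\Omega_i$ at $(y_0,0)$ if and only if $\xi_i=0$ for all $(a,\xi)\in D$ and, for every $\varepsilon>0$, there is $\delta>0$ such that*
$$|f_j(a)|\le\varepsilon\quad\text{whenever }(a,\xi)\in D,\ j\in J_i,\ \rho_j(y_0)<\delta. \tag{5}$$

(iii) *If $Y$ is a Hilbert space, then $r_i$ is Fréchet differentiable and $y\mapsto r_i'(y)a$ is continuous for every $a\in Y$.*

**Proof.** By Riesz's lemma in $Y/W$, there are $v_j\in2\bar{\mathbf B}_Y$ with $d(v_j,W)=1$ and $d(v_j-v_l,W)\ge1/2$ for $j\ne l$. Let $P_j'$ be a maximal subset of $P_j$ whose points are at mutual distances at least $h_j$. Put
$$C_j:=P_j'+h_jv_j,\qquad U_{j,c}:=c+\tfrac18h_j\bar{\mathbf B}\quad(c\in C_j).$$

For different pairs $(j,c)$ and $(l,c')$ we have $\|c-c'\|\ge\frac12\max\{h_j,h_l\}$. For $j=l$ this follows from the choice of $P_j'$. For $j\ne l$ and $h_j=h_l$ it follows from the choice of the $v_j$. For $h_j\ne h_l$ it follows from $d(c,W)=h_j$ and $d(c',W)=h_l$. Hence the corresponding balls are at distance at least $\frac14\max\{h_j,h_l\}$. Moreover,
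$$\tfrac78h_j\le d(y,W)\le\tfrac98h_j\quad\text{for } y\in U_{j,c}. \tag{6}$$
Consequently, for $y\notin W$ the ball with centre $y$ and radius $d(y,W)/20$ meets at most one $U_{j,c}$.

Let $y_0\in W$. For $y\in U_{j,c}$ we have $d(y_0,P_j)\le\|y-y_0\|+\frac{17}8h_j$, and $h_j\le\frac87\|y-y_0\|$ by (6). Thus
$$\rho_j(y_0)\le5\|y-y_0\|\quad\text{for } y\in U_{j,c}. \tag{7}$$
In the other direction, if $P_j\neq\emptyset$, the maximality of $P_j'$ gives
$$\|c-y_0\|\le d(y_0,P_j)+4h_j\le4\rho_j(y_0)\quad\text{for some } c\in C_j. \tag{8}$$

Fix a $16$-Lipschitz $C^\infty$ function $\theta:\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,1/32]$ and $0$ on $[1/8,\infty)$. With $\sigma_j:=h_j^2/16$, define
$$\varphi_{j,c}(y):=\sigma_j\,\theta\Big(\frac{\|y-c\|}{h_j}\Big)\sin\frac{f_j(y-c)}{\sigma_j},\qquad r_i:=\sum_{j\in J_i}\sum_{c\in C_j}\varphi_{j,c}.$$
The function $\varphi_{j,c}$ vanishes outside $U_{j,c}$. This gives (i) and, by (6), the bound $|r_i(y)|\le d(y,W)^2$. Also,
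$$|\varphi_{j,c}(y+a)-\varphi_{j,c}(y)|\le|f_j(a)|+h_j\|a\|. \tag{9}$$
At most two of the balls contain $y$ or $y+a$. Hence
$$|r_i(y+a)-r_i(y)|\le2\max_j\big(|f_j(a)|+h_j\|a\|\big), \tag{10}$$
where the maximum is over the indices $j\in J_i$ of these balls, and is zero if there are none. In particular, $r_i$ is $3$-Lipschitz.

To prove (ii), first let $D\subset R\bar{\mathbf B}$ satisfy the stated conditions. Given $\varepsilon$, take $\delta\le\varepsilon/R$ as in (5). Let $(y,\tau)\in\Omega_i$, $\|y-y_0\|<\delta/10$, $(a,\xi)\in D$ and $0\le tR<\delta/10$. By (7), any ball $U_{j,c}$ containing $y$ or $y+ta$ satisfies $h_j\le\rho_j(y_0)<\delta$. So (10) gives $|r_i(y+ta)-r_i(y)|\le4\varepsilon t$. Changing the $i$-th real coordinate of $(y,\tau)+t(a,\xi)$ by at most $4\varepsilon t$ therefore gives a point of $\Omega_i$. Thus $D$ is a uniform tangent set.

Conversely, let $D$ be a uniform tangent set, let $\delta$ correspond to $\varepsilon$ in Definition 2.3, and let $(a,\xi)\in D$. Suppose that $\|y-y_0\|\le\delta$, that $r_i(y)=0$, and that $r_i$ has a Fréchet derivative $f\in\bar{\mathbf B}_{Y^*}$ at $y$. For small $t>0$ there is $(a',\xi')$ within $\varepsilon$ of $(a,\xi)$ such that
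$$t\xi_i'=r_i(y+ta')=tf(a')+o(t).$$
Hence $|f(a)-\xi_i|\le2\varepsilon$. Taking $y=y_0$ and $f=0$, and letting $\varepsilon\downarrow0$, we get $\xi_i=0$. Taking $y=c\in C_j$ and $f=f_j$, we get from (8) that $|f_j(a)|\le2\varepsilon$ whenever $j\in J_i$ and $\rho_j(y_0)<\delta/4$. This proves (ii).

Finally, let $Y$ be a Hilbert space. Then $r_i$ is $C^\infty$ outside $W$ and has Fréchet derivative zero on $W$. Its derivative vanishes outside the balls $U_{j,c}$, $j\in J_i$, and on such a ball (9) gives $|r_i'(y)a|\le|f_j(a)|+h_j\|a\|$. As $y$ approaches $W$, (6) forces $h_j\to0$. Thus $j$ leaves every finite subset of $J$, and $f_j(a)\to0$. This proves (iii). □

The second lemma describes Souslin sets by functions of the form $\rho_j$. It uses the classical device of passing to coordinatewise dominated sequences in the Souslin operation.

**Lemma 4.3.** *Let $E$ be a Souslin subset of a metric space $W$ and let $m_0\in\mathbb N$. There are sets $P_s\subset W$, indexed by $s\in\bigcup_{m\ge m_0}\mathbb N^m$, with the following property. A point $y\in W$ belongs to $E$ if and only if there is a sequence $(\eta_k)$ of positive numbers such that*
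$$\text{for all } m\ge m_0\text{ and } s\in\mathbb N^m\text{ there is } k\le m\text{ with } 2^{-s_k}+d(y,P_s)\ge\eta_k. \tag{11}$$

**Proof.** Write $E$ in the form (2). Taking finite intersections, we may assume that $F_{s'}\subset F_s$ whenever $s'$ extends $s$. For $s\in\mathbb N^m$ put
$$G_s:=\bigcup\{F_{s'}:s'\in\mathbb N^m,\ s'_k\le s_k\text{ for all } k\},\qquad P_s:=\{y\in W:d(y,G_s)\ge2^{-m}\}.$$

Let $y\in\bigcap_mF_{\gamma|m}$, and put $\eta_k:=\min\{2^{-\gamma_k},2^{-k}\}$. Take $s\in\mathbb N^m$. If $s_k\le\gamma_k$ for some $k$, then $2^{-s_k}\ge\eta_k$. Otherwise $y\in G_s$, so $d(y,P_s)\ge2^{-m}\ge\eta_m$. Thus (11) holds.

Conversely, assume (11) and choose $\gamma$ with $2^{-\gamma_k}<\eta_k$ for all $k$. Then $y\notin P_{\gamma|m}$ for every $m\ge m_0$. So there is $s^m\in\mathbb N^m$, coordinatewise at most $\gamma|m$, with $d(y,F_{s^m})<2^{-m}$. Each coordinate of the $s^m$ takes only finitely many values. A diagonal argument gives $\gamma'\in\mathbb N^{\mathbb N}$ such that every $\gamma'|l$ is extended by infinitely many $s^m$. Hence $d(y,F_{\gamma'|l})=0$ for all $l$, and $y\in E$. □

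We now apply Lemma 4.2 to functionals arranged in finite blocks, with one linear relation in each block. The system (1) will be solvable precisely when one functional in every block can be disregarded, and (11) will decide whether this is possible.

**Proof of Theorem 4.1.** Choose a closed subspace $Y\supset W$ of codimension $n$ in $X$, with the inherited norm. After an equivalent renorming we identify $X$ with $Y\times\mathbb R^n$, and $y\in Y$ with $(y,0)$. The given quotient map sends $Y$ onto a closed subspace of finite codimension in $c_0$ or $\ell_p$. Such a subspace is isomorphic to the whole sequence space, so $Y$ has the same quotient.

A *block* is a pair $b=(I,s)$ with $I\in\mathcal I$, $s\in\mathbb N^m$ and $m\ge|I|$. Its *positions* are the pairs $(b,k)$, $1\le k\le m$. If $I=\{i_1<\dots<i_q\}$, the *owner* of $(b,k)$ is
$$o(b,k):=i_{\min\{k,q\}}.$$
Thus $i_1,\dots,i_{q-1}$ own one position each, and $i_q$ owns the rest. Let $J$ be the countable set of all positions, and let $J_i:=\{j\in J:o(j)=i\}$.

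Let $Z$ be $c_0(J)$ or $\ell_p(J)$, according to the quotient, and put
$$Z_0:=\Big\{z\in Z:\ \sum_kz_{b,k}=0\text{ for every block } b\Big\}.$$
Subtracting the mean in each block is a bounded projection of $Z$ onto $Z_0$. Hence there is a linear surjection $Q:Y\to Z_0$ with $\|Q\|\le1$. By the open mapping theorem there is $L>0$ such that every $z\in Z_0$ has a preimage of norm at most $L\|z\|$. The functionals $g_j(a):=(Qa)_j$ satisfy
$$\sum_kg_{b,k}=0\quad\text{for every block } b. \tag{12}$$

Let $P^I_s$ be the sets given by Lemma 4.3 for $E_I$ and $m_0=|I|$. For $b=(I,s)$ put
$$f_{b,k}:=2^{-k}g_{b,k},\qquad h_{b,k}:=2^{-s_k},\qquad P_{b,k}:=P_s^I.$$
Let $r_i$ and $\Omega_i$ be given by Lemma 4.2. The two closing assertions of the theorem follow from that lemma. We verify (a)–(d).

(a) Let $z_i=(y^i,\tau^i)\in\Omega_i$ and $x_i=(a^i,\xi^i)\in X$. Define $u=(0,\tau)$ by
$$\tau_i:=r_i(y^i+a^i)-r_i(y^i)-\xi^i_i.$$
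Then $z_i+x_i+u\in\Omega_i$ for all $i$, and $\|u\|\le4\max_i\|x_i\|$. So Definition 2.1 holds with $\alpha=1/4$.

(b) Put $e_i^*(y,\tau):=\tau_i$. For fixed $a\in Y$ and $\varepsilon>0$, only finitely many $j$ satisfy $|f_j(a)|>\varepsilon$. Since $\rho_j\ge h_j>0$, condition (5) holds for every singleton. Thus the Clarke cone at a point of $W$ is $\ker e_i^*$. The Bouligand cone contains the Clarke cone, and it lies in $\ker e_i^*$ because $|r_i(y)|\le d(y,W)^2$.

(c) A common point $(y,\tau)$ outside $W$ has $y\notin W$. By Lemma 4.2(i), there is $i_0$ such that $r_i=0$ near $y$ for all $i\ne i_0$. Hence
$$D_{i_0}:=\{(0,\xi)\in2\bar{\mathbf B}:\xi_{i_0}=0\},\qquad D_i:=\{(a,\xi)\in2\bar{\mathbf B}:\xi_i=0\}\quad(i\ne i_0)$$
are uniform tangent sets at $(y,\tau)$. Given $w_i=(a^i,\xi^i)\in\bar{\mathbf B}$, the vector $u:=-(a^{i_0},\xi^1_1,\dots,\xi^n_n)$ satisfies (1).

(d) Fix $I\in\mathcal I$ and $y_0\in W$.

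*First suppose that $y_0\in\mathrm{ST}((\Omega_i)_{i\in I})$.* Take $D_i$, $i\in I$, as in Lemma 2.4, and put $\beta:=1/(4L)$. For each $k$, condition (5) with $\varepsilon=4^{-k}\beta$ gives $\eta_k>0$ such that
$$|g_{b,k}(a)|\le2^{-k}\beta\quad\text{if } o(b,k)=i\in I,\ (a,\xi)\in D_i,\ \rho_{b,k}(y_0)<\eta_k. \tag{13}$$
Assume that $y_0\notin E_I$. By Lemma 4.3 there is a block $b=(I,s)$, $s\in\mathbb N^m$, with $\rho_{b,k}(y_0)<\eta_k$ for all $k\le m$.

Consider the element of $Z_0$ with entries $2\beta$ at $(b,1)$, $-2\beta$ at $(b,2)$, and zero elsewhere. Its norm is at most $1/L$, so it equals $Qa$ for some $a\in\bar{\mathbf B}_Y$. Apply (1) with $w_i=(a,0)$ for $i=\min I$ and $w_i=0$ for the other $i\in I$, and let $u=(a',\tau)$ be the resulting vector. The index $\min I$ owns only the first position of $b$. Hence (12) and (13) give
$$2\beta=g_{b,1}(a)=g_{b,1}(a+a')+\sum_{k=2}^mg_{b,k}(a')\le\beta\sum_{k=1}^m2^{-k}<\beta.$$
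This contradiction shows that $y_0\in E_I$.

*Now suppose that $y_0\in E_I$.* Then $y_0\in E_{I'}$ for every $I'\in\mathcal I$ contained in $I$. Take the termwise minimum $(\eta_k)$ of the finitely many sequences supplied by Lemma 4.3. In every block $b=(I',s)$ select one position $(b,k(b))$, called *free*, as follows:

- if $I'\subset I$, choose it so that $\rho_{b,k(b)}(y_0)\ge\eta_{k(b)}$;
- if $I'\not\subset I$, choose it so that its owner is not in $I$.

Put $R:=Ln^2+2$. For $i\in I$ define
$$D_i:=\{(a,\xi)\in R\bar{\mathbf B}:\ \xi_i=0,\ g_j(a)=0\text{ for every non-free } j\in J_i\}.$$

We check (5). Given $\varepsilon>0$, choose $k_0$ with $2^{-k_0}R\le\varepsilon$ and put $\delta:=\min_{k\le k_0}\eta_k$. Let $(a,\xi)\in D_i$, and let $j=(b,k)\in J_i$ satisfy $\rho_j(y_0)<\delta$. If $j$ is not free, then $f_j(a)=0$. If $j$ is free, it was selected by the first rule, because its owner lies in $I$. Then $\eta_k<\delta$, so $k>k_0$ and $|f_j(a)|\le2^{-k}R\le\varepsilon$. Thus $D_i$ is a uniform tangent set.

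It remains to check (1). Let $w_i=(a^i,\xi^i)\in\bar{\mathbf B}$ for $i\in I$, and put $w_i:=0$ for $i\notin I$. Define
$$z_j':=-g_j(a^{o(j)}),\qquad\zeta_j:=\sum_{i=1}^n|g_j(a^i)|\qquad(j\in J).$$
Then $z',\zeta\in Z$ and $\|z'\|\le\|\zeta\|\le n$. For a block $b$ with owners $i_1<\dots<i_q$, equation (12) yields
$$S_b:=\sum_kz'_{b,k}=\sum_{k<q}g_{b,k}(a^{i_q}-a^{i_k}),\qquad\text{so}\qquad|S_b|\le\sum_{k<q}\zeta_{b,k}.$$
The last sum has at most $n-1$ terms, whatever the length of the block. Hence $(S_b)_b$ belongs to $c_0$, respectively $\ell_p$, and has norm at most $(n-1)n$.

In every block, subtract $S_b$ from the free coordinate of $z'$. We obtain $z\in Z_0$ with $\|z\|\le n^2$ and $z_j=z_j'$ at all non-free positions. Choose $a\in Y$ with $Qa=z$ and $\|a\|\le Ln^2$. Then $g_j(a+a^i)=0$ for every non-free $j\in J_i$. Therefore $u:=(a,-\xi_1^1,\dots,-\xi^n_n)$ satisfies $u+w_i\in D_i$ for all $i\in I$. By Lemma 2.4, $y_0\in\mathrm{ST}((\Omega_i)_{i\in I})$. □

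**Corollary 4.4.** *Let $X$ and $W$ be as in Theorem 4.1, with $X$ reflexive or separable, and let $n\ge2$. For $N\subset W$ the following are equivalent:*

(a) *$N=\big(\bigcap_i\Omega_i\big)\setminus\mathrm{ST}(\Omega_1,\dots,\Omega_n)$ for some closed sets $\Omega_1,\dots,\Omega_n$ which are transversal at every common point;*

(b) *$W\setminus N$ is a Souslin set.*

**Proof.** Under (a), $W\setminus N$ is the union of the relatively open set $W\setminus\bigcap_i\Omega_i$ and of $W\cap\mathrm{ST}(\Omega_1,\dots,\Omega_n)$. It is Souslin by Theorem 3.4. Under (b), apply Theorem 4.1 with all $E_I$ equal to $W\setminus N$. □

**Remark 4.5.** We do not know whether Theorem 4.1 holds in every infinite dimensional Banach space. Nor do we know whether Theorem 3.4 holds in spaces which are neither reflexive nor separable. □

## 5. Existence and nonexistence of ε–δ characterizations

We first specify the characterizations in question.

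**Definition 5.1.** Fix $\Omega_1,\dots,\Omega_n$. A condition on a common point $x_0$ is *elementary* if it has the form
$$\text{“every finite sequence of points of } x_0+\delta\mathbf B\text{ has property }\mathcal P\text{”},$$
where $\delta>0$ and $\mathcal P$ is an arbitrary property not depending on $x_0$. An *$\varepsilon$–$\delta$ condition* is one obtained from elementary conditions by repeated use of negation, countable conjunction and countable disjunction. □

The property $\mathcal P$ may involve the sets, their tangents and normals, and quantifiers of any kind. The criterion in Proposition 2.2(a) and those in Theorems 3.6 and 3.7 of [14] are $\varepsilon$–$\delta$ conditions, since their constants may be taken rational and their balls open. So is the statement that a *given* set is a uniform tangent set to $\Omega_i$ at $x_0$.

**Corollary 5.2.** *Let $X$ have a quotient isomorphic to $c_0$ or to $\ell_p$, $1\le p<\infty$, and let $n\ge2$. There are closed sets $\Omega_1,\dots,\Omega_n\subset X$, transversal at every common point, for which $\mathrm{ST}(\Omega_1,\dots,\Omega_n)$ is not Borel. For these sets, strong tangential transversality is not equivalent to any $\varepsilon$–$\delta$ condition. This remains true if all conditions depending only on the Clarke and Bouligand tangent cones to the $\Omega_i$ at $x_0$ are admitted as elementary.*

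**Proof.** Apply Theorem 4.1 with $W$ a line, $E_{\{1,\dots,n\}}$ a non-Borel Souslin subset of $W$, and $E_I=W$ for all other $I$. A finite sequence violating an elementary condition at $x_0$ also violates it at all nearby points. So an elementary condition defines a closed subset of $W$. By Theorem 4.1(b), a condition on the cones defines either $W$ or $\emptyset$. Every condition built from these defines a Borel subset of $W$. By Theorem 4.1(d), strong tangential transversality does not. □

A statement of the form “there is a modulus” can usually be rewritten with $\varepsilon$ and $\delta$. For Theorem 3.3 the natural candidate is the following condition.

(C) There is $M>0$ such that for every $\varepsilon>0$ there is $\delta>0$ for which (4) holds, with $\omega$ replaced by the constant $\varepsilon$, whenever all $x_{ij}$ lie in $x_0+\delta\mathbf B$.

**Proposition 5.3.** *In finite dimensional spaces, (C) is equivalent to strong tangential transversality at $x_0$. In infinite dimensional Hilbert spaces it is necessary but not sufficient.*

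**Proof.** Necessity follows from Theorem 3.3. Since (C) is an $\varepsilon$–$\delta$ condition, Corollary 5.2 shows that it is not sufficient in infinite dimensional Hilbert spaces.

Let $\dim X<\infty$, assume (C), and let $w_i\in\bar{\mathbf B}$. Apply the separation argument of Theorem 3.3 only to normals at points near $x_0$. For each $k$ it gives $\delta_k>0$ and $u_k\in M\bar{\mathbf B}$ with $u_k+w_i\in A_{\Omega_i}(1/k,\delta_k)$. By (3) and Corollary 3.2, a cluster point $u$ of $(u_k)$ satisfies
$$u+w_i\in D_i:=\hat T_{\Omega_i}(x_0)\cap(M+1)\bar{\mathbf B}.$$
The same two facts, applied to finite $\varepsilon$-nets, show that the compact sets $D_i$ are uniform tangent sets. Thus (1) holds. □

We finish with a class of sets for which the obstruction disappears in infinite dimensions as well. Call a closed set $S$ *subsmooth* at $x_0\in S$ if for every $\varepsilon>0$ there is $\delta>0$ such that
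$$\langle x^*,y-x\rangle\le\varepsilon\|x^*\|\,\|y-x\|\quad\text{for all } x,y\in S\cap(x_0+\delta\bar{\mathbf B}),\ x^*\in N^F_S(x). \tag{14}$$
The definition of Aussel, Daniilidis and Thibault [2] uses Clarke normals and implies this one. The class includes closed convex sets, $C^1$ submanifolds and prox-regular subsets of Hilbert spaces. In Asplund spaces, the next theorem extends Proposition 4.5 of [14], which treats convex sets.

**Theorem 5.4.** *Let $X$ be Asplund and let $\Omega_1,\dots,\Omega_n$ be subsmooth at $x_0$. Then they are strongly tangentially transversal at $x_0$ if and only if they are transversal at $x_0$.*

**Proof.** Necessity is Theorem 4.6 of [14]. Assume transversality and let $x_0=0$. After enlarging $K$, Proposition 2.2(a) gives the following.

(∗) If $x,x_i\in\delta_0\bar{\mathbf B}$, $\rho>0$ and $\max_id(x+x_i,\Omega_i)\le\rho$, then there is $x'$ with $\|x'-x\|\le K\rho$ and $x'+x_i\in\Omega_i$ for all $i$.

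Put $R:=3K+1$ and $\varepsilon_k:=2^{-k}$. Choose $t_k>0$ inductively so that
$$Rt_1\le\delta_0,\qquad(R+1)t_{k+1}\le\delta_k:=\varepsilon_kt_k/2,$$
and so that (14) holds for every $\Omega_i$ with $\varepsilon=\varepsilon_k/(4R)$ and $\delta=Rt_k$.

Let $\|v\|\le R$ and $t_kv\in\Omega_i$. For $x\in\Omega_i\cap\delta_k\bar{\mathbf B}$ and $x^*\in N^F_{\Omega_i}(x)$ we have
$$t_k\langle x^*,v\rangle=\langle x^*,t_kv-x\rangle+\langle x^*,x\rangle\le\Big(\frac{\varepsilon_k}{4R}\,2Rt_k+\delta_k\Big)\|x^*\|=\varepsilon_kt_k\|x^*\|.$$
Together with Lemma 3.1, applied at the origin, this yields
$$v\in A_{\Omega_i}(\varepsilon_k,\delta_k)\quad\text{and}\quad d(t_{k+1}v,\Omega_i)\le2\varepsilon_kt_{k+1}. \tag{15}$$

Fix $w_i\in\bar{\mathbf B}$. We construct vectors $u_k$ such that
$$t_k(u_k+w_i)\in\Omega_i\ \text{ for all } i,\qquad\|u_1\|\le K,\qquad\|u_{k+1}-u_k\|\le2K\varepsilon_k.$$
The vector $u_1$ comes from (∗) with $x=0$, $x_i=t_1w_i$ and $\rho=t_1$. If $u_1,\dots,u_k$ are constructed, then $\|u_k\|\le3K$, so (15) holds for $v=u_k+w_i$. We obtain $u_{k+1}$ from (∗) with $x=t_{k+1}u_k$, $x_i=t_{k+1}w_i$ and $\rho=2\varepsilon_kt_{k+1}$.

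The sequence converges to some $u$ with $\|u-u_k\|\le4K\varepsilon_k$. By (15) and (3),
$$u+w_i\in D_i:=R\bar{\mathbf B}\cap\bigcap_{k\in\mathbb N}A_{\Omega_i}\big((4K+1)\varepsilon_k,\delta_k\big).$$
The sets $D_i$ do not depend on $w_1,\dots,w_n$, and they are uniform tangent sets by Corollary 3.2. Lemma 2.4 completes the proof. □

By Theorem 4.1, subsmoothness cannot be replaced here by equality of the Clarke and Bouligand tangent cones, even for Fréchet differentiable Lipschitz hypersurfaces in $\ell_2$.
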